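# Neighbor Explosion Returns in the Exponent: Optimal Rates of Subgraph-wise GNN Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subgraph-wise sampling trains a graph neural network (GNN) on one random subgraph per step. Local message compensation (LMC) uses stored messages to give such training a convergence guarantee without expanding multi-hop neighborhoods. However, it has remained unclear how fast any method of this kind can be. We answer this question with matching bounds. Suppose that each step draws one of $B$ subgraphs uniformly, and that exact backpropagation from a labeled node takes $K\ge2$ visits to subgraphs. Under locality and balance conditions, the optimal number of steps to reach an $\varepsilon$-stationary point is $\Theta(B^{1-1/K}\varepsilon^{-2})$. The lower bound holds for randomized methods with unlimited memory, and it exceeds the finite-sum rate $\sqrt B\,\varepsilon^{-2}$ polynomially once $K\ge3$. Moreover, if receptive fields are logarithmically larger than the subgraphs and the subgraphs have bounded overlap, every method needs $\Omega(\varepsilon^{-2})$ epochs, as full-batch gradient descent does. Both results come from a characterization of the optimal rate, up to the square root of a logarithm, for every graph, depth, and i.i.d. sampler.

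## 1 Introduction

Graph neural networks compute the embedding of a node by repeatedly combining the embeddings of its neighbors. On large graphs this causes *neighbor explosion*: the set of nodes on which one prediction depends can grow exponentially with the depth.

Subgraph-wise sampling keeps each step cheap by running all layers on the same small subgraph [2], [3], [4]. LMC, proposed by Wang et al. [1], replaces the missing forward and backward messages by stored values. Its stated guarantees are $\mathcal O(\varepsilon^{-6})$ steps for convolutional GNNs (ConvGNNs) and $\mathcal O(\varepsilon^{-4})$ steps for recurrent GNNs (RecGNNs).

These guarantees leave open whether stored messages remove the cost of neighbor explosion or only move it into the number of steps. If the $B$ subgraphs did not interact, training would be a finite-sum problem with optimal rate $\Theta(\sqrt B\,\varepsilon^{-2})$ [7], [8], [9]. One may hope that a good compensation attains this rate in general.

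In this paper, we show that none does, and we find the optimal rate. Suppose that backpropagation from a labeled node must visit $K$ subgraphs in order. Then $t$ random draws contain about $B(t/B)^K$ such sequences, so the first appears after about $B^{1-1/K}$ steps. We construct GNNs on which this waiting time must be paid $\Omega(\varepsilon^{-2})$ times, whatever has been stored (Theorem 1). We also give an algorithm that matches the bound (Theorems 2 and 3). When receptive fields are much larger than the subgraphs, the waiting time becomes a constant fraction of an epoch (Theorem 4).

Our lower bound does not choose the graph. It applies to each graph and sampler separately, so it can compare samplers. For example, on a cycle cut into arcs of fixed length, an $L$-layer GNN can be trained at the finite-sum rate exactly when each arc is sampled with a halo of radius at least $(L-1)/2$. With the one-hop halo of LMC, four layers already cost $\Theta(B^{2/3}\varepsilon^{-2})$ steps (Corollary 1).

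## 2 Related Work

### 2.1 Convergence of Sampling Methods for GNNs

Cluster-GCN [2] and GraphSAINT [3] discard messages from outside the subgraph, while GAS [4] and LMC [1] reuse stored ones. TOP [5] obtains $\mathcal O(\varepsilon^{-4})$ steps when the outside embeddings are a fixed function of the inside ones. VR-GCN [6] has the same order for node-wise sampling. All of these are upper bounds for particular methods. We know of no published lower bound that reflects the interaction between depth and subgraph sampling.

### 2.2 Oracle Complexity of Nonconvex Optimization

SPIDER [7] and PAGE [8] attain the finite-sum rate, and Tyurin et al. [10] extend the upper bound to general unbiased samplers. Peng, Tang, and Jia [9] prove the matching lower bound for individually smooth components. In these works, a single visit reveals the gradient of a component. Colin, Dos Santos, and Scaman [12] consider forward and backward passes through a computation graph whose units are always available. They prove a lower bound linear in the depth for methods restricted to linear spans. We show that under random sampling the depth enters the *exponent* of $B$.

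Our proofs use several earlier ideas.

- The randomly rotated chain follows Carmon et al. [11]. Forcing a forward and a backward pass for each link follows [12], and spreading a hidden direction over many components appears in [9].
- The quantity $\sigma_t$ below is the semidefinite estimation error of Chen, Valiant, and Valiant [13], applied to a new random set.
- Our algorithm combines nested variance reduction [14] with parameter extrapolation, which has been used against staleness in pipelined training [15].

## 3 Preliminaries

### 3.1 Notations

We fix an undirected graph with $n$ nodes, a nonempty set $\mathcal V_{\rm lab}$ of labeled nodes, and a depth $L$. The aggregation matrix $A$ is row-stochastic, with $A_{ij}>0$ exactly when $j=i$ or $j$ is adjacent to $i$. The *receptive field* of a node is the set of nodes within distance $L-1$ of it. Norms are Euclidean. The letters $c,C$ denote positive constants, which are absolute unless we say otherwise.

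### 3.2 Graph Neural Networks

A GNN with parameters $\theta$ computes

$$
\mathbf h_i^1=u_i^1(\theta),\qquad \mathbf h_i^l=u_i^l(\theta,\mathbf m_i^l),\quad \mathbf m_i^l=\sum_jA_{ij}\mathbf h_j^{l-1}\quad(2\le l\le L),
$$

and has loss $\mathcal L(\theta)=|\mathcal V_{\rm lab}|^{-1}\sum_{i\in\mathcal V_{\rm lab}}\ell_i(\theta,\mathbf h_i^L)$. The differentiable *local maps* $u_i^l$ and $\ell_i$ absorb the features and labels. Dimensions are arbitrary. This is a special case of the architecture in [1], so our lower bounds apply to that architecture too.

### 3.3 Subgraph-wise Methods

A *sampler* draws i.i.d. node sets $S_1,S_2,\dots$, each of which contains any given node with positive probability. At step $k$, a *subgraph-wise method* receives $S_k$ and queries the local maps of nodes in $S_k$ in two phases.

1. *Forward queries* return values of $u_i^l$ or $\ell_i$.
2. *Backward queries* then return gradients $\nabla\ell_i$ or vector-Jacobian products $(\nabla u_i^l)\mathbf v$.

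All arguments are chosen freely and adaptively. The method knows everything except the local maps, may randomize, and has unlimited memory. It may make any number of queries, provided that this number has a bound independent of the dimensions.

GAS is such a method with $S_k$ a random part of a partition. LMC is one with $S_k$ a random part together with its one-hop neighbors, which we call its *halo*.

## 4 Message Passing along Walks

We split the gradient into walks in Section 4.1 and describe which walks a sequence of subgraphs can evaluate in Section 4.2. Section 4.3 defines the quantity that governs the rate.

### 4.1 Backward Passes along Walks

Let $\mathcal P$ be the set of walks $p=(p_1,\dots,p_L)$ with $p_L\in\mathcal V_{\rm lab}$ and $\alpha_p:=\prod_{l=2}^LA_{p_lp_{l-1}}>0$. Let $\mathcal P_i$ consist of the walks that end at $i$. The weights $\mu_p=\alpha_p/|\mathcal V_{\rm lab}|$ sum to one. With all derivatives taken at the exact embeddings, define

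$$
\mathbf v^L=\nabla_{\mathbf h}\ell_{p_L},\qquad \mathbf v^{l-1}=(\nabla_{\mathbf m}u^l_{p_l})\mathbf v^l,\qquad g_p(\theta)=\nabla_\theta\ell_{p_L}+\sum_{l=1}^L(\nabla_\theta u^l_{p_l})\mathbf v^l .
$$

Since $A$ is row-stochastic, the chain rule gives $\nabla\mathcal L=\sum_p\mu_pg_p$.

**Assumption 1.** Every $g_p$ is $\gamma$-Lipschitz, and $\mathcal L(0)-\inf\mathcal L\le\Delta$.

The first condition holds whenever the local maps have bounded first and second derivatives, because $g_p$ is then a sum of products of bounded Lipschitz factors. In that case $\gamma$ depends only on those bounds and on $L$.

Let $N(\varepsilon)$ be the least number of steps in which some subgraph-wise method, on every GNN satisfying Assumption 1, outputs $\theta$ with $\|\nabla\mathcal L(\theta)\|\le\varepsilon$ with probability at least $1/2$.

### 4.2 Completed Walks

An interval $I$ of steps *completes* $p$ if the following hold for some $k\in I$.

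- **(F)** Every $q\in\mathcal P_{p_L}$ has steps $k_1\le\dots\le k_L\le k$ in $I$ with $q_l\in S_{k_l}$.
- **(B)** There are steps $k\le k'_L\le\dots\le k'_1$ in $I$ with $p_l\in S_{k'_l}$.

Thus $I$ has room for the whole forward pass of $p_L$, followed by the backward pass along $p$. We write $\mathcal C(I)$ for the set of completed walks and $\mathcal C_t=\mathcal C(\{1,\dots,t\})$. Let $H<\infty$ be the expectation of the first $t$ with $\mathcal C_t=\mathcal P$.

**Lemma 1.** *If $\theta$ is known before $I$ starts, a method can compute $g_p(\theta)$ for all $p\in\mathcal C(I)$ by the end of $I$.*

### 4.3 The Latency of a Sampler

For vectors $(z_p)_{p\in\mathcal P}$, let $\bar z=\sum_p\mu_pz_p$ and $Z(\mathcal C)=\operatorname{span}\{z_p:p\in\mathcal C\}$. Define

$$
\sigma_t^2=\max_{\|z_p\|\le1}\ \mathbb E\,\operatorname{dist}\big(\bar z,Z(\mathcal C_t)\big)^2,\qquad \Lambda=\max_{t\ge0}\,(t+1)\sigma_t .
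$$

Here $\sigma_t$ measures how much of an average over walks can remain unknown after $t$ steps. We call $\Lambda$ the *latency*. Since $\sigma_0=1$, we have $\Lambda\ge1$.

Given $(z_p)$ and a unit vector $e$, call a set $\mathcal C$ *blind* if $|\langle e,z\rangle|\le\|z\|/2$ for all $z\in Z(\mathcal C)$.

**Lemma 2.** *There are an integer $t\ge0$, vectors $z_p$ of norm at most one, a unit vector $e$, and $\rho\in(0,1]$ such that*

$$
\bar z=\rho e,\qquad (t+1)\rho\ge\frac{\Lambda}{15},\qquad \rho\ge\frac1{30H},\qquad \Pr(\mathcal C_t\text{ is blind})\ge\frac12 .
$$

## 5 Optimal Rates of Subgraph-wise Sampling

We present the lower bound in Section 5.1 and the algorithm in Section 5.2. All proofs are in Appendix A.

### 5.1 A Hard GNN for Every Sampler

#### 5.1.1 Methodology

We hide $T$ directions in the parameter space. A labeled node reveals information about the next direction only after the current one has reached it along *all* its walks. This information must then travel back along a walk. Every hop applies its own random rotation, so earlier messages do not help to predict the new ones.

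**The chain.** Take $t,z_p,e,\rho$ from Lemma 2, and place the vectors in $\mathbb R^d$ with $d$ large. Fix a smooth nondecreasing function $\Psi$ that is $0$ on $(-\infty,0.7]$ and $1$ on $[0.8,\infty)$. For $y\in\mathbb R^d$, set

$$
\nu(y)=\sqrt{1+\|y\|^2},\qquad \pi(y)=y/\nu(y),\qquad x(y)=\langle e,\pi(y)\rangle .
$$

For blocks $y_1,\dots,y_T\in\mathbb R^d$, define

$$
F_p=\sum_{r=1}^T\Big[\frac\rho4\nu(y_r)-\Psi(x(y_{r-1}))\big(\rho+\langle z_p,\pi(y_r)\rangle\big)\Big].
$$

Here and below, a factor that refers to block $0$ equals one. Then $\sum_p\mu_pF_p=\rho F$, where

$$
F=\sum_{r=1}^T\Big[\frac14\nu(y_r)-\Psi(x(y_{r-1}))\big(1+x(y_r)\big)\Big].
$$

**The layers.** A *slot* is a copy of $\mathbb R^d$. The parameter vector consists of $T$ *root* slots $o_1,\dots,o_T$. For each block $r$ and walk $p$, we create two *legs*, a gate leg and a reward leg. A leg is a sequence of new slots $a_1,\dots,a_L$, and we put $a_0=o_r$. The embedding space of layer $l$ is the direct sum of the $l$-th slots of all legs.

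Each slot $a$ has an orthogonal matrix $U_a$. Given a scale $\lambda>0$, the *plain value* of a vector $v$ in slot $a$ is $U_a^\top v/\lambda$.

The map $u_i^l$ is linear. For each leg whose walk has $p_l=i$, it reads slot $a_{l-1}$ of its input, multiplies it by $U_{a_l}U_{a_{l-1}}^\top/A_{p_lp_{l-1}}$, and writes the result to slot $a_l$. All other slots receive zero. For $l\ge2$ the input is $\mathbf m$. For $l=1$ it is $\theta$, and the divisor is omitted.

**The losses.** Let $y_r^p$ and $\tilde y_r^p$ be the plain values in the last slots of the gate and reward legs of $(r,p)$. With $C_0$ from Lemma 3, define

$$
\ell_i=\frac{\gamma\lambda^2}{C_0}\sum_{p\in\mathcal P_i}\alpha_p\sum_{r=1}^T\Big[\frac\rho4\nu(\tilde y_r^p)-\chi_{i,r-1}\,\Psi(x(y_{r-1}^p))\big(\rho+\langle z_p,\pi(\tilde y_r^p)\rangle\big)\Big], \tag{1}
$$

where $\chi_{i,r}=\prod_{q\in\mathcal P_i}\Psi(x(y_r^q)+0.1)$. The factor $\chi_{i,r}$ has no effect on the exact loss. Its role is to make a query useless if even one walk carries an outdated message.

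#### 5.1.2 Theoretical Results

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Fix any graph, aggregation matrix, depth, and sampler, and let $\varepsilon^2\le c\gamma\Delta/H$. For every subgraph-wise method that takes at most $c\Lambda\gamma\Delta/\varepsilon^2$ steps, there is a GNN satisfying Assumption 1 on which its output has $\|\nabla\mathcal L\|\ge2\varepsilon$ with probability at least $3/4$.*

In particular, the method also fails the criterion $\mathbb E\|\nabla\mathcal L\|\le\varepsilon$ of [1].

**Remark 1.** The local maps of the hard GNN are well behaved. Under mean aggregation with closed neighborhoods of size at most $D$, the layers are linear maps of norm at most $2D^L$. Each $\ell_i$ has an $\mathcal O(\gamma D^{2L})$-Lipschitz gradient, by the product rule applied to (1). These bounds do not depend on $n$ or $\varepsilon$. The width does grow with $n$, $1/\varepsilon$, and the number of queries.

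**Remark 2.** The same loss is realized by a RecGNN. Use the state $(\delta\mathbf h_i^1,\dots,\delta^L\mathbf h_i^L)$, and let the loss multiply the last component by $\delta^{-L}$. Since the layers are linear, this state is the fixed point of one shared layer whose Lipschitz constant in the embeddings is proportional to $\delta$. Each query to that layer is simulated by $L$ queries to ours. Hence the lower bound holds for RecGNNs with any prescribed positive contraction factor.

### 5.2 A Matching Algorithm

#### 5.2.1 Methodology

We write the gradient as a telescoping sum over time scales and estimate each term from a separate window of samples. At scale $j$, we use a prediction of the current iterate that was available about $2^{j+1}$ steps earlier.

**Weights.** For each $j\ge0$, fix a rule $w^j$ that maps $2^j$ consecutive samples to weights $(w^j_p)_{p\in\mathcal P}$ supported on the completed walks. Put

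$$
\mathrm{err}_j^2=\max_{\|z_p\|\le1}\mathbb E\Big\|\sum_p(w_p^j-\mu_p)z_p\Big\|^2,\qquad
\mathrm{bias}_j=\max_{\|z_p\|\le1}\Big\|\mathbb E\sum_p(w_p^j-\mu_p)z_p\Big\|,
$$

$$
\Lambda_w=1+\sup_j2^j\,\mathrm{err}_j+\Big(\sum_j4^j\,\mathrm{bias}_j^2\Big)^{1/2}.
$$

**Predictions.** Let $\theta_k$ be the iterate before step $k$, with $\theta_k=0$ for $k\le1$. Set

$$
\tau_j=2^{j+1}-2,\qquad \hat\theta_{k,j}=2\theta_{k-\tau_j}-\theta_{k-2\tau_j},\qquad I_{k,j}=\{k-\tau_j,\dots,k-2^j+1\}.
$$

Then $\hat\theta_{k,0}=\theta_k$, and $\hat\theta_{k,j}=0$ once $k-\tau_j\le1$. For fixed $k$, the windows $I_{k,j}$ are disjoint and have lengths $2^j$. Both $\hat\theta_{k,j}$ and $\hat\theta_{k,j+1}$ are known before $I_{k,j}$ starts. By Lemma 1, at the end of step $k$ we can therefore form

$$
G_k=\nabla\mathcal L(0)+\sum_{j:\,k-\tau_j\ge2}\ \sum_pw_p^j(I_{k,j})\big[g_p(\hat\theta_{k,j})-g_p(\hat\theta_{k,j+1})\big]. \tag{2}
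$$

> **Algorithm 1**
>
> 1. Spend $\lceil4H\rceil$ preliminary steps computing $\nabla\mathcal L(0)$. If they do not complete all walks, output $0$.
> 2. For $k=1,\dots,N$, form $G_k$ by (2) and set $\theta_{k+1}=\theta_k-\eta G_k$.
> 3. Output an iterate chosen uniformly from $\theta_1,\dots,\theta_N$.

**Time and Space Complexity.** The algorithm economizes on sampled subgraphs rather than arithmetic. It processes many parameter vectors per step and stores quantities for each walk. Remark 3 in the appendix gives a variant that processes only $\mathcal O(\log N)$ parameter vectors per step.

#### 5.2.2 Theoretical Results

**Theorem 2.** *Suppose that Assumption 1 holds. With $\eta=1/(30\gamma\Lambda_w)$ and $N=\lceil240\Lambda_w\gamma\Delta/\varepsilon^2\rceil$, Algorithm 1 finds an $\varepsilon$-stationary point with probability at least $1/2$. Moreover, there are weights with $\Lambda_w\le C\Lambda\sqrt{\log(2H)}$.*

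Together, Theorems 1 and 2 show that for every graph, depth, and sampler, and all $\varepsilon^2\le c\gamma\Delta/H$,

$$
c\,\Lambda\,\frac{\gamma\Delta}{\varepsilon^2}\ \le\ N(\varepsilon)\ \le\ C\,\Lambda\sqrt{\log(2H)}\,\frac{\gamma\Delta}{\varepsilon^2}.
$$

## 6 Rates for Partition-based Samplers

In this section, each $S_k$ is uniform over $B\ge2$ fixed sets $S^{(1)},\dots,S^{(B)}$, as in GAS and LMC. An *epoch* is $B$ steps. We assume $\varepsilon^2\le c\gamma\Delta/H$ throughout.

### 6.1 The Number of Visits Determines the Exponent

A *schedule* for $p$ is a word $b_1\cdots b_k$ such that the sequence $S^{(b_1)},\dots,S^{(b_k)}$ completes $p$. Let $K_p$ be the length of a shortest schedule. Put $K=\max_pK_p$ and $\phi_k=\mu\{p:K_p=k\}$. Let $\mathcal B(p)$ index the sets that meet the receptive field of $p_L$. Two indices are *linked* if some $\mathcal B(p)$ contains both.

**Assumption 2.** For some $R\ge1$, (1) each index is linked to at most $R$ indices, counting itself, and (2) $\mu\{p:K_p=k,\ b\in\mathcal B(p)\}\le R\phi_k/B$ for all $b$ and $k$.

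The first condition says that each subgraph interacts with few others. The second says that the walks of each type are spread evenly over the subgraphs.

**Theorem 3.** *Under Assumption 2,*

$$
N(\varepsilon)=\Theta\Big(\Big(\sqrt B+\sum_{k=1}^K\phi_kB^{1-1/k}\Big)\frac{\gamma\Delta}{\varepsilon^2}\Big),
$$

*with constants that depend only on $R$ and $K$. In particular, if $K\ge2$ and $\phi_K=\Omega(1)$, then $N(\varepsilon)=\Theta(B^{1-1/K}\gamma\Delta\,\varepsilon^{-2})$.*

**Corollary 1.** *Cut a fully labeled cycle with mean aggregation into $B\ge4$ arcs of length $s\ge2(L+h)$. Let $S^{(b)}$ be the $b$-th arc together with its $h$-hop neighbors. Then, with constants that depend only on $L$,*

$$
N(\varepsilon)=\Theta\Big(\Big(\sqrt B+\frac{B^{1-1/K}}s\Big)\frac{\gamma\Delta}{\varepsilon^2}\Big),\qquad K=1+\Big\lfloor\frac{2L-2}{2h+1}\Big\rfloor .
$$

For fixed $s$, the optimal exponent of $B$ is as follows. It equals $1/2$ exactly when $L\le2h+1$.

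| Sampler | $L=1$ | $L=2$ | $L=3$ | $L=4$ | $L=7$ |
|---|---|---|---|---|---|
| GAS ($h=0$) | $1/2$ | $2/3$ | $4/5$ | $6/7$ | $12/13$ |
| LMC ($h=1$) | $1/2$ | $1/2$ | $1/2$ | $2/3$ | $4/5$ |

### 6.2 Neighbor Explosion Cancels the Speed-up

The next result needs neither Assumption 2 nor bounded depth.

**Theorem 4.** *Suppose that every $S^{(b)}$ has at most $s$ nodes and that every node lies in at most $\omega$ of these sets. If at least half of the labeled nodes have receptive fields of size at least $\omega s\log_2(2n)$, then*

$$
N(\varepsilon)\ge c\,\frac B\omega\cdot\frac{\gamma\Delta}{\varepsilon^2}.
$$

Full-batch gradient descent needs $\mathcal O(\gamma\Delta/\varepsilon^2)$ passes over the graph. We have $\omega=1$ for GAS, and $\omega$ is at most the maximum degree plus one for LMC. Thus, on bounded-degree graphs with exploding neighborhoods, no compensation based on these samplers reduces the worst-case number of passes by more than a constant factor.

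## 7 Conclusion

We have determined how far the guarantees of LMC and related methods can be improved. The dependence on accuracy can be reduced to $\varepsilon^{-2}$, but neighbor explosion reappears in the exponent of the number of subgraphs. The bounds concern wide GNNs, i.i.d. sampling, and methods that access the data through values and vector-Jacobian products. For general samplers a factor $\sqrt{\log(2H)}$ remains between them, and for RecGNNs we prove only the lower bound.

## Appendix A: Detailed Proofs

We repeatedly use the fact that inserting extra steps into a sequence cannot destroy completion. By Markov's inequality, a window of $\lceil2H\rceil$ steps completes all walks with probability at least $1/2$. Hence

$$
\sigma_t^2\le\Pr(\mathcal C_t\ne\mathcal P)\le2^{-\lfloor t/\lceil2H\rceil\rfloor}, \tag{3}
$$

so the maximum defining $\Lambda$ is attained. The maximum defining $\sigma_t$ is also attained, since its objective is an upper semicontinuous function of the Gram matrix of $(z_p)$.

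### A.1 Proof of Lemma 1: Evaluating Completed Walks

At each step $k\in I$, go through $l=1,\dots,L$ and compute every $\mathbf h_i^l$ with $i\in S_k$ whose inputs are stored. We claim that $\mathbf h_i^l$ is stored by step $k$ if every walk of $l$ nodes ending at $i$ has been traversed by step $k$ in the sense of (F).

This is clear for $l=1$. For $l>1$, let $k^*\le k$ be the last step whose sample contains $i$. Every walk of $l-1$ nodes ending at $i$ or at a neighbor of $i$ was traversed by step $k^*$. By induction, the inputs of $\mathbf h_i^l$ are available at that step.

In the backward phases, advance the recursion for each $g_p$ whenever its next node is sampled and its inputs are stored. Conditions (F) and (B) ensure that it finishes within $I$. ∎

### A.2 Proof of Lemma 2: Hiding a Direction

Choose $t^*$ and vectors $z_p^*$ that attain $\Lambda$. Let $D_t=\operatorname{dist}(\bar z^*,Z^*(\mathcal C_t))$, where $Z^*$ denotes spans of these vectors. Let $m_t$ be the largest number with $\Pr(D_t\ge m_t)\ge1/2$. Since $D_t$ takes finitely many values, $\Pr(D_t>m_t)<1/2$.

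If $m_t>0$, then $\Pr(\mathcal C_t\neq\mathcal P)\ge1/2$, so $t+1\le2H$ by Markov's inequality. Thus $M=\max_t(t+1)m_t$ exists.

For an integer $j\ge1$, the first $t^*$ steps contain $j$ disjoint windows of length $t'=\lfloor t^*/j\rfloor$. We have $m_{t'}\le M/(t'+1)\le jM/(t^*+1)$. Independence of the windows gives

$$
\Pr\big((t^*+1)D_{t^*}>jM\big)\le2^{-j}.
$$

Therefore $\Lambda^2\le M^2\sum_{j\ge0}(2j+1)2^{-j}=6M^2$.

Now take $t$ attaining $M$, and put $m=m_t\in(0,1]$. Let $e$ be a unit vector orthogonal to all $z_p^*$, and define

$$
z_p=\tfrac13\big(z_p^*-\bar z^*+\tfrac m2e\big),\qquad\rho=m/6 .
$$

Then $\|z_p\|\le1$ and $\bar z=\rho e$. Also $(t+1)\rho=M/6\ge\Lambda/15$, which implies $\rho\ge1/(30H)$.

Suppose that $D_t\ge m$. Consider $z=\sum_{p\in\mathcal C_t}\beta_pz_p$, and put $\beta=\sum_p\beta_p$. The component of $z$ along $e$ has length $|\beta|m/6$. The orthogonal component is $\frac13(\sum_p\beta_pz_p^*-\beta\bar z^*)$, which has length at least $|\beta|m/3$. Hence $\mathcal C_t$ is blind. ∎

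### A.3 Proof of Theorem 1: The Lower Bound

#### A.3.1 Properties of the Hard GNN

**Lemma 3.** *There are absolute constants $C_0,c_0>0$ such that (i) every $\nabla F_p$ is $C_0$-Lipschitz, (ii) $F(0)-\inf F\le2T$, and (iii) $\|\nabla F\|\ge c_0$ whenever $x(y_T)\le0.6$.*

*Proof.* The map $\pi=\nabla\nu$ and its first two derivatives have operator norms bounded independently of $d$. So $\nabla^2F_p$ is block tridiagonal with bounded blocks, which gives (i). For (ii), note that $F(0)\le T/4$ and $F\ge T/4-2T$.

For (iii), let $r$ be the first index with $x(y_r)<0.8$. Then $\Psi(x(y_{r-1}))=1$. Writing $x,\pi,\nu$ for their values at $y_r$, we get

$$
\nabla_{y_r}F=\frac\pi4-\kappa\,\frac{e-x\pi}\nu\qquad\text{for some }\kappa\in[1,\,1+2\max\Psi'].
$$

The norm of this vector is a continuous function of $(\langle e,y_r\rangle,\|y_r\|,\kappa)$ that does not depend on $d$. It tends uniformly to $1/4$ as $\|y_r\|\to\infty$.

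If the vector vanishes, then $y_r$ is parallel to $e$, so $\pi=xe$ and $x/4=\kappa(1-x^2)^{3/2}$. This forces $x>0$. For $0<x\le0.8$, the left side is at most $0.2$ and the right side is at least $0.216$. So the vector does not vanish when $x\le0.8$, and compactness gives $c_0$. ∎

Let $y_r$ be the plain value of $\theta$ in the root $o_r$. In the exact forward pass, only node $p_l$ writes to the $l$-th slot of a leg of $p$. The divisors cancel the aggregation weights, so $y_r^p=\tilde y_r^p=y_r$ at node $p_L$.

At such a point, deleting the factors $\chi_{i,r}$ from (1) changes neither the value nor the gradient. Indeed, if $x(y_r)>0.7$, then $\chi_{i,r}=1$ in a neighborhood of the point. Otherwise the factor $\Psi(x(y_r^p))$ vanishes together with its derivative.

Backpropagation along $p$ keeps only the legs of $p$, and its divisors cancel $\alpha_p$. Consequently,

$$
g_p=\frac{\gamma\lambda^2}{C_0}\nabla_\theta F_p(y),\qquad \mathcal L=\frac{\gamma\lambda^2\rho}{C_0}F(y).
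$$

Choose

$$
\lambda=\frac{2C_0\varepsilon}{c_0\gamma\rho},\qquad T=\Big\lfloor\frac{c_0^2\rho\gamma\Delta}{8C_0\varepsilon^2}\Big\rfloor .
$$

By Lemma 3, Assumption 1 holds for every choice of the matrices $U_a$, and

$$
x(y_T)\le0.6\quad\Longrightarrow\quad\|\nabla\mathcal L(\theta)\|\ge2\varepsilon. \tag{4}
$$

Since $\rho\ge1/(30H)$, we have $T\ge17$ if $c$ is small enough.

#### A.3.2 What Queries Reveal about the Rotations

Draw the $U_a$ independently from the Haar measure. We answer each query by *decoding* the slots that it reads (applying $U_a^\top$), computing with the results, and *encoding* each contribution to the answer (applying $U_a$). We also decode the final output. Let $W_a$ be the span of all vectors that have so far been encoded in slot $a$ or obtained by decoding in it.

We use the following standard consequence of Haar invariance (see, e.g., [16]). Conditionally on adaptively chosen products $U_ay$ and $U_a^\top v$, the matrices remain independent. Each $U_a$ is determined on $W_a$ and is a uniformly random isometry from $W_a^\perp$ onto $(U_aW_a)^\perp$.

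Hence a decoding returns a vector in $W_a$ plus a multiple of a uniform unit vector in $W_a^\perp$. We realize that unit vector by projecting a fresh standard Gaussian vector $\xi$ onto $W_a^\perp$ and normalizing. The result then lies in $W_a+\operatorname{span}\xi$.

The number of decodings has a bound $Q$ independent of $d$. Draw $\xi_1,\dots,\xi_Q$ in advance, and let $\Gamma$ be their span. Let $P_Z$ and $P_\Gamma$ be the orthogonal projections onto $Z(\mathcal P)$ and $\Gamma$. Then $\mathbb E\|P_ZP_\Gamma\|_F^2\le Q|\mathcal P|/d$. For $d\ge1000Q|\mathcal P|$, the event

$$
\mathcal E=\{\|P_ZP_\Gamma\|\le0.1\}
$$

has probability at least $0.9$.

Suppose that $\mathcal E$ holds and $\mathcal C$ is blind. Let $y=z+\xi$ with $z\in Z(\mathcal C)$ and $\xi\in\Gamma$. Then $\|y\|^2\ge0.9(\|z\|^2+\|\xi\|^2)$. Since $e\in Z(\mathcal P)$, we also have $|\langle e,y\rangle|\le0.5\|z\|+0.1\|\xi\|$. Therefore

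$$
x(y)\le\sqrt{0.26/0.9}<0.6\qquad\text{for all }y\in Z(\mathcal C)+\Gamma. \tag{5}
$$

#### A.3.3 Each Block Needs a Fresh Window

Define stopping times $t_1=0$ and

$$
t_r=\min\{k>t_{r-1}:\ \mathcal C((t_{r-1},k])\text{ is not blind}\},\qquad 2\le r\le T.
$$

They are finite almost surely, because $\mathcal P$ is not blind. Put $E_1=\Gamma$ and $E_r=Z(\mathcal C((t_{r-1},t_r-1]))+\Gamma$. Call a slot $a$ of block $r$ *informed* once $W_a\not\subseteq E_r$. By (5), on $\mathcal E$ every plain value decoded in an uninformed slot has $x\le0.6$.

**Lemma 4.** *On $\mathcal E$, for $r\ge2$, the root $o_r$ can become informed only in the backward phase of a step $k\ge t_r$.*

*Proof.* Decoding never makes a slot informed, since $\Gamma\subseteq E_r$. So we only need to examine encodings.

On a leg of $p$, a forward query to $u_{p_l}^l$ can inform $a_l$ only if $a_{l-1}$ is informed. A backward query to it can inform $a_{l-1}$ only if $a_l$ is informed. A value query to $\ell_i$ encodes nothing.

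Say that a gradient query to $\ell_i$ *opens* block $r$ if $x(y_r^q)>0.6$ for all $q\in\mathcal P_i$. This requires the last slots of all these gate legs to be informed already. If the query does not open block $r$, then $\chi_{i,r}$ and its gradient vanish, and the answer is zero in those slots. In both cases the query informs no new gate slot. It follows that the slots of a gate leg become informed only after the root, in the order $a_1,\dots,a_L$, and through forward queries.

In the last slot of the reward leg of $(r,p)$, the query encodes a combination of $\tilde y_r^p$ and $z_p$. For $r\ge2$, it can inform this slot only if it opens block $r-1$ and $z_p\notin E_r$.

We now use induction on $r$. Suppose that $o_r$ becomes informed at step $k$. No gate slot of block $r$ is informed before that moment, so the cause is a backward query on the reward leg of some walk $p$. As the root was uninformed until then, this leg was informed from its last slot downward. Thus $z_p\notin E_r$, and a query to $\ell_{p_L}$ opened block $r-1$ and was followed by backward queries at $p_L,\dots,p_1$.

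Before that opening, the gate leg of $(r-1,q)$ was traversed by forward queries for every $q\in\mathcal P_{p_L}$. These queries came after $o_{r-1}$ became informed, so they took place at steps greater than $t_{r-1}$. This is trivial for $r=2$. For $r>2$, it follows from the induction hypothesis, because the forward phase of a step precedes its backward phase.

We have verified (F) and (B), so $p\in\mathcal C((t_{r-1},k])$. If $k<t_r$, this would give $z_p\in E_r$, a contradiction. ∎

The increments $t_r-t_{r-1}$ are i.i.d. By Lemma 2, each is at least $t+1$ with probability at least $1/2$. Hoeffding's inequality gives

$$
\Pr\big(t_T<(T-1)(t+1)/4\big)\le e^{-(T-1)/8}\le e^{-2}.
$$

Since $(t+1)\rho\ge\Lambda/15$, we have $(T-1)(t+1)/4>c\Lambda\gamma\Delta/\varepsilon^2$ for small $c$. So, with probability at least $0.9-e^{-2}>3/4$, the event $\mathcal E$ holds and the method stops before step $t_T$. Then $o_T$ is uninformed by Lemma 4, and (4) applies to the output. Averaging over the rotations gives one fixed GNN with the stated failure probability. ∎

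### A.4 Proof of Theorem 2: Convergence Guarantees

We first bound the prediction errors at all scales at once, by a Littlewood–Paley type estimate.

**Lemma 5.** *For any sequence with $\theta_k=0$ for $k\le1$,*

$$
\sum_{k\le N}\sum_{j\ge0}4^{-j}\|\hat\theta_{k,j}-\hat\theta_{k,j+1}\|^2\le430\sum_{k\le N}\|\theta_k-\theta_{k-1}\|^2 .
$$

*Proof.* We may take the sequence to be constant after $N$. The sequence $(\theta_k-\hat\theta_{k,j})_k$ is obtained from the increments by the filter with symbol $f_j(\zeta)=(1-\zeta^{\tau_j})^2/(1-\zeta)$.

For $|\zeta|=1$ and $\delta=|1-\zeta|>0$, we have $|1-\zeta^{\tau_j}|\le\min\{2,2^{j+1}\delta\}$. Hence $2^{-j}|f_j(\zeta)|\le4\min\{2^j\delta,(2^j\delta)^{-1}\}$. Summing two geometric series gives $\sum_j4^{-j}|f_j(\zeta)|^2\le43$. By Parseval's identity,

$$
\sum_{k,j}4^{-j}\|\theta_k-\hat\theta_{k,j}\|^2\le43\sum_k\|\theta_k-\theta_{k-1}\|^2 .
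$$

Now use $\|\hat\theta_{k,j}-\hat\theta_{k,j+1}\|^2\le2\|\theta_k-\hat\theta_{k,j}\|^2+2\|\theta_k-\hat\theta_{k,j+1}\|^2$, which costs a factor $2+8=10$. ∎

**Gradient errors.** Fix $k$. By telescoping, $G_k-\nabla\mathcal L(\theta_k)=\sum_jY_j$, where

$$
Y_j=\sum_p\big(w_p^j(I_{k,j})-\mu_p\big)\big[g_p(\hat\theta_{k,j})-g_p(\hat\theta_{k,j+1})\big].
$$

Condition on the samples before $I_{k,j}$. The brackets are then fixed vectors of norm at most $\gamma\|\hat\theta_{k,j}-\hat\theta_{k,j+1}\|$. Split $Y_j$ into its conditional mean and a centered part. The windows are disjoint, so the centered parts are martingale differences and hence orthogonal. With $d_j^2=\mathbb E\|\hat\theta_{k,j}-\hat\theta_{k,j+1}\|^2$, the triangle and Cauchy–Schwarz inequalities give

$$
\big(\mathbb E\|G_k-\nabla\mathcal L(\theta_k)\|^2\big)^{1/2}\le\gamma\Big(\sum_j\mathrm{err}_j^2d_j^2\Big)^{1/2}+\gamma\sum_j\mathrm{bias}_j\,d_j\le\gamma\Lambda_w\Big(\sum_j4^{-j}d_j^2\Big)^{1/2}.
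$$

By Lemma 5 and the choice of $\eta$,

$$
\sum_{k=1}^N\mathbb E\|G_k-\nabla\mathcal L(\theta_k)\|^2\le\frac12\sum_{k=1}^N\mathbb E\|G_k\|^2. \tag{6}
$$

**Descent.** Since $\nabla\mathcal L$ is $\gamma$-Lipschitz,

$$
\mathcal L(\theta_{k+1})\le\mathcal L(\theta_k)-\frac\eta2\|\nabla\mathcal L(\theta_k)\|^2-\frac\eta2(1-\gamma\eta)\|G_k\|^2+\frac\eta2\|G_k-\nabla\mathcal L(\theta_k)\|^2 .
$$

Summing over $k$ and using (6) and $\gamma\eta\le1/2$, we obtain

$$
\frac1N\sum_{k=1}^N\mathbb E\|\nabla\mathcal L(\theta_k)\|^2\le\frac{2\Delta}{\eta N}\le\frac{\varepsilon^2}4 .
$$

By Markov's inequality, the main loop fails with probability at most $1/4$, and so do the preliminary steps. This proves the first claim.

**Choice of weights.** Fix $t=2^j$. Let $X$ range over the positive semidefinite matrices with diagonal entries at most one. These are the Gram matrices of the admissible families $(z_p)$. Put $\Phi(w,X)=\mathbb E\,(w-\mu)^\top X(w-\mu)$, so that $\sigma_t^2=\max_X\inf_w\Phi$.

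The function $\Phi$ is continuous, convex in $w$ on a finite-dimensional vector space, and linear in $X$ on a compact convex set. Sion's minimax theorem [17] therefore gives $\sigma_t^2=\inf_w\max_X\Phi$. The infimum is attained because $\Phi(\cdot,\mathrm{Id})$ is coercive. So there are weights with $\mathrm{bias}_j\le\mathrm{err}_j=\sigma_{2^j}$.

Each term $2^j\sigma_{2^j}$ is at most $\Lambda$, and only $\mathcal O(\log(2H))$ indices satisfy $2^j<\lceil2H\rceil^2$. For the others, (3) gives $\sigma_{2^j}^2\le2^{1-2^{j/2}}$, so they contribute $\mathcal O(1)$ to $\sum_j4^j\sigma_{2^j}^2$. Hence $\Lambda_w\le C\Lambda\sqrt{\log(2H)}$. ∎

### A.5 Proof of Theorem 3: The Exact Exponent

**Lower bound.** Fix $k$. Let $z_p=e$ if $K_p=k$, and $z_p=0$ otherwise. Draws outside $\mathcal B(p)$ play no role in completing $p$. So completing a walk with $K_p=k$ requires $k$ draws that are all linked to the first of them. Within $t$ steps, this has probability at most $t^k(R/B)^{k-1}$, which is at most $1/2$ for $t=\lfloor B^{1-1/k}/(2R)\rfloor$. Therefore $\sigma_t\ge\phi_k/\sqrt2$ and

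$$
\Lambda\ge\phi_kB^{1-1/k}/(3R).
$$

Next, choose $b(p)\in\mathcal B(p)$ and put $z_p=e_{b(p)}$, where $e_1,\dots,e_B$ are orthonormal. Let $\beta_b=\mu\{p:b(p)=b\}$ and $t=\lfloor B/(2R)\rfloor$. For each $b$, with probability at least $1/2$ no index linked to $b$ is drawn, and then $e_b\perp Z(\mathcal C_t)$. Hence $\sigma_t^2\ge\frac12\sum_b\beta_b^2\ge1/(2B)$ and $\Lambda\ge\sqrt B/(3R)$. Theorem 1 now gives the lower bound.

**Upper bound.** Here constants may depend on $R$ and $K$. We define weights separately on each class $\{p:K_p=k\}$. By the triangle inequality, it suffices to bound the contribution of each class to $\Lambda_w$. Fix $k$ and $j$, and let $u=\lfloor2^j/k\rfloor$.

If $u<B^{1-1/k}$, give the class weight zero. Its error and bias are at most $\phi_k$, and $2^j\le2kB^{1-1/k}$. Together, these scales contribute $\mathcal O(\phi_kB^{1-1/k})$.

Otherwise, take $k$ consecutive segments of $u$ steps inside the window. Fix a shortest schedule $b_1^p\cdots b_k^p$ for each $p$ in the class, and note that its letters lie in $\mathcal B(p)$. Let $X_p$ indicate that $b_i^p$ is drawn in segment $i$ for every $i$. Put

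$$
q=1-(1-1/B)^u,\qquad w_p^j=\mu_pX_p/q^k .
$$

These inverse-probability weights are unbiased and supported on completed walks. We bound the covariances in two cases.

- Suppose that the schedules of $p$ and $p'$ agree in some position. Then $|\operatorname{Cov}(X_p,X_{p'})|\le q^k(1-q^k)\le kq^k(1-q)$. For fixed $p$, such walks $p'$ have mass at most $kR\phi_k/B$.
- Suppose that they differ in every position. Two distinct indices both occur in a segment with probability $q^2-\delta$, where $\delta=(1-1/B)^{2u}-(1-2/B)^u\ge0$. The number of distinct indices in a segment has variance $Bq(1-q)-B(B-1)\delta\ge0$, so $\delta\le q(1-q)/(B-1)$. Hence $|\operatorname{Cov}(X_p,X_{p'})|=q^{2k}-(q^2-\delta)^k\le kq^k(1-q)/(B-1)$.

The squared error of the class is thus at most

$$
q^{-2k}\sum_{p,p'}\mu_p\mu_{p'}|\operatorname{Cov}(X_p,X_{p'})|\le C\phi_k^2\,\frac{1-q}{Bq^k}.
$$

We have $q\ge\frac12\min\{1,u/B\}$, $1-q\le e^{-u/B}$, and $2^j\le2ku$. So $4^j$ times the squared error is at most

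$$
C\phi_k^2B^{k-1}u^{2-k}\quad\text{if }u\le B,\qquad C\phi_k^2\,u^2e^{-u/B}/B\quad\text{if }u>B. \tag{7}
$$

Since $u\ge B^{1-1/k}$, both expressions are $\mathcal O(\phi_k^2\max\{B,B^{2-2/k}\})$. We conclude that $\Lambda_w=\mathcal O(\sqrt B+\sum_k\phi_kB^{1-1/k})$. Theorem 2 finishes the proof, because $H\le c\gamma\Delta/\varepsilon^2$. ∎

**Remark 3.** One may instead take $\hat\theta_{k,j}=\theta_{2^j\lfloor(k-\tau_j)/2^j\rfloor}$. Then only $\mathcal O(1)$ parameter vectors per scale are in use at any step. Both vectors of scale $j$ are among the last $6\cdot2^j$ iterates. The triangle inequality then gives (6) with $\Lambda_w$ replaced by $1+\sum_j2^j\mathrm{err}_j$. The first bound in (7) is geometric in $j$ unless $k=2$. So this variant attains Theorem 3 up to an additional term $\phi_2\sqrt B\log B$ inside the inner parentheses.

### A.6 Proof of Corollary 1: The Cycle

A receptive field meets at most two of the sets, and if it meets two, they are consecutive. Together with rotational symmetry, this gives Assumption 2 with $R=3$. A walk with $K_p\ge2$ ends within distance $L$ of a cut, so $\phi_k=\mathcal O(1/s)$ for $k\ge2$. It remains to compute $\max_pK_p$ and to show that $\phi_K=\Omega(1/s)$.

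Place a cut between nodes $0$ and $1$, and consider walks whose receptive field meets both adjacent sets. Color the nodes $i\le-h$ red and the nodes $i\ge h+1$ blue. Within such a receptive field, red nodes lie only in the left set, blue nodes lie only in the right set, and uncolored nodes lie in both.

For $q\in\mathcal P_{p_L}$, the sequence $q_1,\dots,q_L=p_L,p_{L-1},\dots,p_1$ has $2L-2$ moves. A change of color takes at least $2h+1$ moves, so its colored nodes form at most $K$ monochromatic runs.

Suppose that $p$ has a colored node. Then the last run has the same color for all $q$. Take the alternating word of length $K$ that ends in this color, and match runs to letters starting from the end. Assign each uncolored node to the position of the next colored node, or to the last position if there is none. The positions assigned to $p$ do not depend on $q$, so (F) and (B) hold.

If $p$ has no colored node, then a schedule for any other walk with the same endpoint also completes $p$. If no walk with that endpoint has a colored node, one letter suffices. Hence $K_p\le K$ in all cases.

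Conversely, consider a sequence of $2L-1$ nodes that starts at $-h$ and shuttles between $-h$ and $h+1$. It has $K$ runs, and different runs need different steps. Its two halves define $q$ and $p$ with $K_p=K$. Each cut supplies such a walk, so $\phi_K\ge3^{1-L}/s$. Theorem 3 completes the proof. ∎

### A.7 Proof of Theorem 4: Exploding Neighborhoods

Call a labeled node *large* if its receptive field has at least $\omega s\log_2(2n)$ nodes. Each node shares a set with at most $\omega s$ nodes, itself included. In the receptive field of a large node, we can therefore greedily choose $k\ge\log_2(2n)$ nodes of which no two share a set.

Condition (F) requires each of these nodes to be sampled, necessarily at distinct steps. For $t=\lfloor B/(2\omega)\rfloor$, this happens within $t$ steps with probability at most $(t\omega/B)^k\le1/(2n)$. By a union bound, with probability at least $1/2$ no walk ending at a large node belongs to $\mathcal C_t$.

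Put $z_p=e$ for the walks that end at large nodes, and $z_p=0$ for the others. The former have mass at least $1/2$, so $\sigma_t\ge1/(2\sqrt2)$ and $\Lambda\ge B/(6\omega)$. The claim follows from Theorem 1. ∎
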